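# The (K+1)-th eigenvalue as an error bound for spectral clustering under the degree-corrected stochastic blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved spectral clustering (ISC) method of Qing and Wang computes $K+1$ eigenpairs of a regularized Laplacian, and grades a network as strong or weak signal by the ratio $|\hat\lambda_{K+1}/\hat\lambda_K|$. We ask what these observed numbers guarantee when the model parameters are unknown. The answer rests on a converse of Weyl's inequality. For a rank-$K$ matrix observed with independent bounded noise of arbitrary variances, the spectral norm of the noise is asymptotically at most $|\hat\lambda_{K+1}|/\sqrt{1-\hat h}$, where $\hat h$ is the largest observed leverage score. The bound is dimension-free, is sharp for every $\hat h$, and extends to the Laplacian of ISC. We then determine exactly which eigenvector errors are compatible with a given ratio in degree-corrected block models of vanishing leverage. At the customary threshold $0.9$, the worst squared correlation with the population eigenspace is $0.317\ldots$. An observable bound on the clustering error follows.

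**Keywords:** community detection; weak signal networks; degree-corrected stochastic blockmodel; leverage scores; inhomogeneous random matrices

## 1 Introduction

Spectral methods for the degree-corrected stochastic block model (DCSBM) of Karrer and Newman (2011) are usually justified in two steps. One bounds the spectral norm of the noise, and then applies the theorem of Davis and Kahan (1970); see Qin and Rohe (2013) and Lei and Rinaldo (2015). The resulting guarantees involve unknown parameters, so in practice one looks at the observed spectrum instead. Following Jin, Ke and Luo (2018), Qing and Wang (2020) call a network with $K$ communities *strong signal* if $1-|\hat\lambda_{K+1}/\hat\lambda_K|>0.1$, and *weak signal* otherwise. Their ISC method always retains the $(K+1)$-th eigenpair, and their error bound has the unusual feature of containing the observed eigenvalue $\hat\lambda_{K+1}$.

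The meaning of this eigenvalue is well understood for homogeneous noise. It sticks to the edge of the noise spectrum, and the eigenvalue ratio determines the accuracy of the eigenvectors (Benaych-Georges and Nadakuditi, 2011; Knowles and Yin, 2013). Nadakuditi (2014) gives data-driven versions for rotationally invariant noise. For unequal variances, strong bounds on the noise are available in terms of the variance profile (Bandeira and van Handel, 2016; Latała, van Handel and Youssef, 2018; Bandeira et al., 2024). Liu, Wang and Wang (2026) bound eigenspace errors for arbitrary profiles when the signal exceeds a sufficiently large multiple of the noise. These bounds take the profile as an input. Gokavarapu et al. (2026) give an observable but conservative certificate based on the maximum degree. We know of no sharp bound in terms of the leading observed eigenpairs that holds for all variance profiles.

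In this paper we prove such a bound. With $\hat h$ the largest squared row norm of the matrix of the $K$ leading eigenvectors,
$$
|\hat\lambda_{K+1}|\;\le\;\|\text{noise}\|\;\le\;(1+o(1))\,\frac{|\hat\lambda_{K+1}|}{\sqrt{1-\hat h}} .
$$
The left inequality is Weyl's, and the right one is our main result. It needs no assumption on the variances, the community sizes, the eigengap or the condition number. Apart from the model itself, every hypothesis can be read from the data. From it we derive the exact worst-case error of an eigenvector at a given eigenvalue ratio.

Section 2 motivates the question and Section 3 fixes the setting. Section 4 states the results, Section 5 evaluates them at published eigenvalue ratios, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2 Motivation

Qing and Wang (2020) interpret strong and weak signals through the error bound
$$
\Big(\sqrt{K\lambda_K^2+4\hat\lambda_{K+1}^2}+8K\Big)^2\Big/(nm^2).
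$$
Here $\lambda_K$ is a population eigenvalue, and $m$ is at most the shortest row length of the population embedding. That embedding has squared Frobenius norm at most $K$, so $nm^2\le K$ and the displayed quantity is at least $64K$. It therefore leaves open what a small $\hat\lambda_{K+1}$ guarantees.

The eigenvalues alone are not enough. Let one community be a single node, joined to each node of a second community with probability $1/2$, and let there be no other edges. The graph has rank two, so $\hat\lambda_3=0$ and the signal looks perfect. Yet both leading eigenvectors lie at distance about $1/2$ from the population eigenspace. The noise has low rank and hides among the leading eigenvalues. We show that it can hide only at a node of high leverage, where it is visible.

## 3 Problem setup

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $x'$ for the transpose, and $s_k$ for the $k$-th largest singular value. Leading eigenvalues are ordered by magnitude. The spectral measure $\mu_{X,x}$ of a symmetric matrix $X$ at a vector $x$ is defined by $\int f\,d\mu_{X,x}=x'f(X)x$.

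### 3.1 The degree-corrected stochastic block model and ISC

Node $i$ has a label $g_i\in\{1,\dots,K\}$ and a weight $\theta_i>0$, and every label occurs. Let $P$ be a symmetric, nonnegative, nonsingular $K\times K$ matrix with $\Omega_{ij}=\theta_i\theta_jP_{g_ig_j}\in[0,1]$ for all $i,j$. The adjacency matrix $A$ is symmetric, with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(\Omega_{ij})$ for $i<j$.

Let $D$ be the diagonal matrix of the degrees $d_i$. For $\delta>0$, ISC forms
$$
L_\delta=D_\tau^{-1/2}AD_\tau^{-1/2},\qquad D_\tau=D+\tau I,\qquad \tau=\delta\,(d_{\max}+d_{\min})/2 .
$$
From the leading eigenpairs it builds $\hat X=[\hat\lambda_1\hat\eta_1,\dots,\hat\lambda_{K+1}\hat\eta_{K+1}]$, normalizes the rows, and applies k-means.

### 3.2 The observable quantities

**Definition 1.** We study an $n\times n$ symmetric matrix $H=M+N$, with $n>K$, in two settings.

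- **Setting G (general matrices).** $M$ is deterministic and symmetric, of rank at most $K$. All $|N_{ij}|\le B$, and the entries of $N$ above the diagonal are independent with mean zero. The adjacency matrix is the case $M=\Omega$, $B=1$.
- **Setting L (ISC).** $H=L_\delta$ and $M=D_\tau^{-1/2}\Omega D_\tau^{-1/2}$.

Let $V$ be the column space of $M$, with orthogonal projection $\Pi_V$. In Setting L, $V$ is spanned by the $K$ vectors with entries $\theta_i(d_i+\tau)^{-1/2}1\{g_i=k\}$, so $V$ determines the communities.

Let $(\hat\lambda_k,\hat\eta_k)$ be the leading eigenpairs of $H$, with orthonormal eigenvectors, and define $\hat X$ as above. Put
$$
\hat h=\max_i\sum_{k=1}^K\hat\eta_k(i)^2,\qquad \hat\omega=\frac{|\hat\lambda_{K+1}|}{\sqrt{1-\hat h}} .
$$
Our hypotheses form the event $\mathcal A(C_0,\epsilon)$:

- in Setting G: $\hat h\le1-\epsilon$ and $|\hat\lambda_{K+1}|\ge C_0B$;
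- in Setting L: $\hat h\le1-\epsilon$, $|\hat\lambda_{K+1}|\ge C_0/d_{\max}$ and $d_{\max}\ge C_0\log n$.

The condition on $\hat\lambda_{K+1}$ only asks that it be large compared with the effect of one edge. The degree condition concerns the *largest* degree, because the regularizer of ISC is comparable to $d_{\max}$.

## 4 Theoretical Results

### 4.1 Analysis of the noise matrix

Call a sequence of random symmetric matrices $E$ a *noise sequence* if

- the diagonal is zero, and the entries above it are independent and centered;
- $|E_{ij}|\le B$ with $B\to0$, and $\mathbb E\|E\|=1$.

No relation between $B$ and the dimension is assumed. The index of the sequence is suppressed.

**Lemma 1.** *Let $E$ be a noise sequence and let $x$ be deterministic unit vectors. Every subsequence has a further subsequence along which $\mu_{E,x}$ converges weakly, in probability, to a deterministic symmetric probability measure on $[-1,1]$.*

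The next lemma is the main probabilistic step. If boundedly many singular values of the noise separate from the rest, then one deterministic node carries a positive share of the extreme eigenvectors.

**Lemma 2.** *Let $E$ be a noise sequence with $s_q(E)\le\rho+o_P(1)$, where $q$ and $\rho\in[0,1)$ are fixed. Along a subsequence there are deterministic indices $i$ such that $\mu_{E,e_i}$ converges as in Lemma 1 to a measure with an atom at $1$.*

Lemma 2 is a finite-matrix counterpart of the band mass formula of Alt, Erdős and Krüger (2020) for the Dyson equation. It also covers sparse matrices whose extreme eigenvalues that equation does not describe. Localization near the spectral edge was studied in particular sparse models by Alt, Ducatez and Knowles (2021) and Shou and van Handel (2023).

### 4.2 Characterization of the $(K+1)$-th eigenvalue

We must still show that adding the signal cannot conceal this node. The tool is a deterministic inequality.

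**Lemma 3.** *Let $H$ be symmetric, $t>0$, and $U=H(I-e_ie_i')H$. If $v$ is a unit vector in the spectral subspace of $U$ for $[0,t^2]$, then $\mu_{H,e_i}([-t,t])\,\|Hv\|^2\le t^2$.*

**Lemma 4.** *Take the subsequence and the indices of Lemma 2. For all deterministic symmetric matrices $M$ of rank at most $K$, and every $t\in(\rho,1)$,*
$$
\mu_{M+E,\,e_i}([-t,t])\le t^2+o_P(1).
$$

These lemmas give the main theorem.

**Theorem 1.** *Fix $K\ge1$, $\epsilon\in(0,1)$ and, in Setting L, $\delta>0$. There is a constant $C_0$, depending only on these, with the following property. For every $n$ and every model in Setting G or L, outside an event of probability at most $\epsilon$, the event $\mathcal A(C_0,\epsilon)$ implies*
$$
|\hat\lambda_{K+1}|\;\le\;\|(I-\Pi_V)\hat X\|\;\le\;\|N\|\;\le\;(1+\epsilon)\,\hat\omega. \tag{1}
$$

When $\hat h\to0$, the four quantities agree asymptotically. The length of the extra column of $\hat X$ then consistently estimates both the noise norm and the distance of the whole embedding from $V$.

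**Remark 1.** In Setting G, the bound on $\|N\|$ is sharp at every leverage $h\in[0,1)$. Take $K=1$, $n=2m+1$ and $N=e_1w'+we_1'$, where $w$ has independent symmetric entries $\pm m^{-1/2}$ on coordinates $2,\dots,m+1$. Let $y$ be the constant unit vector on the last $m$ coordinates, and put $\xi=\sqrt h\,e_1+\sqrt{1-h}\,y$ and $M=T\xi\xi'$. As $m,T\to\infty$, the leading eigenvector approaches $\xi$, and the other eigenvalues approach those of $N$ compressed to $\xi^\perp$. Hence $\hat h\to h$ and $|\hat\lambda_2|\to\sqrt{1-h}$, while $\|N\|=1$.

### 4.3 What the eigenvalue ratio guarantees

Define the continuous nondecreasing function
$$
\psi(\rho)=\begin{cases}\rho/\sqrt{1+\rho^2},&0\le\rho\le1/\sqrt3,\\[2pt] (1+\rho^2)/(3-\rho^2),&1/\sqrt3\le\rho\le1,\\[2pt] 1,&\rho\ge1.\end{cases}
$$

**Theorem 2.** *With the quantifiers of Theorem 1, the event $\mathcal A(C_0,\epsilon)$ also implies*
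$$
\operatorname{dist}(\hat\eta_k,V)\le\psi\big(\hat\omega/|\hat\lambda_k|\big)+\epsilon,\qquad k=1,\dots,K. \tag{2}
$$

The first branch of $\psi$ has the form of the Davis–Kahan $\tan\theta$ bound. Since $\psi(\rho)<1$ for $\rho<1$, any fixed relative gap certifies correlation with $V$ once the leverage is small enough. The next theorem shows that nothing more can be inferred from the ratio.

**Theorem 3.** *Let $\delta>0$, $\rho\in(0,1)$ and $s\in[0,\psi(\rho)]$. There is a sequence of DCSBMs with two communities of equal size such that, in Setting L and in probability,*
$$
\frac{d_{\max}}{\log n}\to\infty,\quad d_{\max}|\hat\lambda_3|\to\infty,\quad \hat h\to0,\quad \Big|\frac{\hat\lambda_3}{\hat\lambda_2}\Big|\to\rho,\quad \operatorname{dist}(\hat\eta_2,V)\to s .
$$

Thus the limiting errors compatible with ratio $\rho$ and vanishing leverage form exactly the interval $[0,\psi(\rho)]$. At $\rho=0.9$, the smallest possible value of $\|\Pi_V\hat\eta_K\|^2$ is
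$$
\frac{8(1-\rho^2)}{(3-\rho^2)^2}\approx0.317 .
$$
The formula for homogeneous noise, $2\sqrt{1-\rho^2}/(1+\sqrt{1-\rho^2})$, would give $0.607$. At the other end of the interval, a weak signal network can have asymptotically exact eigenvectors.

### 4.4 Bound of the Hamming error

Let $\hat C_1,\dots,\hat C_K$ be any partition into nonempty sets, such as the output of ISC. Let $Y=[y_1,\dots,y_K]$, where $y_k$ is any unit vector supported on $\hat C_k$. With $\hat\Pi=\sum_{k\le K}\hat\eta_k\hat\eta_k'$, define the observable quantity
$$
\mathrm{err}=\Big[\|(I-\hat\Pi)Y\|_F+\Big(\sum_{k\le K}\big(\psi(\hat\omega/|\hat\lambda_k|)+\epsilon\big)^2\Big)^{1/2}\Big]^2 .
$$

**Theorem 4.** *In Setting L, whenever (2) holds and $\mathrm{err}<1$, there is a permutation $\pi$ with*
$$
\sum_{k=1}^K\sum_{i\in\hat C_k}y_k(i)^2\,1\{g_i\ne\pi(k)\}\le\mathrm{err}.
$$

With $y_k$ constant on $\hat C_k$, the ordinary error rate is at most $\mathrm{err}\cdot\max_k|\hat C_k|/n$. For heterogeneous degrees, the natural $y_k$ is the leading eigenvector of the $\hat C_k\times\hat C_k$ block of $\hat\Pi$. Certifying a partition by its distance to an eigenspace is an idea of Meilă (2006). Theorem 2 supplies the link to the true labels.

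## 5 Numerical Results

Table 1 evaluates $1-\psi(\rho)^2$ at the ratios for $L_\delta$ reported by Qing and Wang (2020). It only illustrates the limiting formulas. The leverage is set to zero, and these networks are small and need not follow a DCSBM.

*Table 1. Limiting values of $\|\Pi_V\hat\eta_K\|^2$ at the published ratios.*

| | Karate | Dolphins | Football | Polbooks | UKfaculty | Polblogs | Simmons | Caltech |
|---|---|---|---|---|---|---|---|---|
| $1-\rho$ | .1610 | .2116 | .1469 | .2720 | .3666 | .4570 | .0540 | .0241 |
| Homogeneous noise | .70 | .76 | .69 | .81 | .87 | .91 | .49 | .36 |
| Worst case | .45 | .54 | .42 | .62 | .71 | .77 | .19 | .09 |

## 6 Discussion

Under the DCSBM, the extra eigenvalue computed by ISC bounds the noise once it is corrected for leverage. This suggests reporting $\hat\omega/|\hat\lambda_K|$ in place of $|\hat\lambda_{K+1}/\hat\lambda_K|$.

The results have three limits. The constant $C_0$ is uniform over all models and dimensions, but it comes from a compactness argument and is not explicit. The number $K$ is fixed. Finally, the condition $d_{\max}\ge C_0\log n$ is not needed for $A$, but our proof for $L_\delta$ uses it to control the random degrees.

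## Appendix: Proofs

### A.1 Preliminaries

Constants $c,C$ do not depend on the index of the sequence. We use two standard facts.

**(F1)** If $\Phi$ is convex and $L$-Lipschitz in the Frobenius norm, then $\operatorname{Var}\Phi(E)\le8L^2B^2$. This is the convex Poincaré inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3). It applies to the sum of the $k$ largest eigenvalues, or singular values, of $M+E$ for deterministic $M$. Hence, for a noise sequence and fixed $k$, the $k$-th of these values is within $o_P(1)$ of its mean. In particular $\|E\|\to1$ in probability.

**(F2)** Let $\varphi$ be continuous and vanish at infinity. Then $\|\varphi(X)-\varphi(\tilde X)\|$ is small whenever the resolvents of the symmetric matrices $X,\tilde X$ at $z=4\mathrm i$ are close, uniformly in the dimension. Indeed, by the Stone–Weierstrass theorem, $\varphi$ is a uniform limit of polynomials in $(z-x)^{-1}$ and its conjugate.

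In particular, (F2) applies to $\tilde X=R(X+\Delta)R$ when $R,\Delta$ are symmetric and $\|R-I\|+\|\Delta\|=o_P(1)$, however large $X$ is, because
$$
(z-\tilde X)^{-1}=R^{-1}(zR^{-2}-X-\Delta)^{-1}R^{-1}.
$$
In this case also $s_k(\tilde X)=(1+o_P(1))s_k(X)+o_P(1)$.

For a noise sequence put $S_{ij}=\mathbb EE_{ij}^2$. Then $S_{ij}\le B^2$ and, eventually, $\sum_jS_{ij}\le\mathbb E\|E\|^2\le2$. For a pair $i\ne j$, let $J=e_ie_j'+e_je_i'$, let $\partial$ denote the derivative in direction $J$, and put $E^{ij}=E-E_{ij}J$.

We use the resolvent expansion of Khorunzhy, Khoruzhenko and Pastur (1996) and the entrywise interpolation of Knowles and Yin (2017). All estimates needed are derived below.

### A.2 Proof of Lemma 1

Fix a nonreal $z$. Put $G=(z-E)^{-1}$, $\phi=x'Gx$ and $p_{ij}=|(Gx)_i|^2+|(Gx)_j|^2$. From $\partial G=GJG$ we get
$$
\partial\phi=2(Gx)_i(Gx)_j,\qquad |\partial^2\phi|+|\partial^3\phi|+|\partial p_{ij}|\le Cp_{ij}.
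$$
By Gronwall's inequality, $p_{ij}$ changes by a bounded factor as the entry $(i,j)$ varies in $[-B,B]$. Also $p_{ij}\le C$ and $\sum_{i<j}S_{ij}p_{ij}\le2\|Gx\|^2\le C$.

The Efron–Stein inequality and the independence of $E_{ij}$ and $E^{ij}$ give
$$
\operatorname{Var}\phi\le\sum_{i<j}\mathbb E|\phi(E)-\phi(E^{ij})|^2\le C\sum_{i<j}S_{ij}\,\mathbb E\big(|(Gx)_i(Gx)_j|^2+B^2p_{ij}^2\big)\le CB^2 .
$$

Let $E_t$ be obtained by reversing the sign of each pair of entries independently with probability $t$. Then
$$
\frac d{dt}\mathbb E\phi(E_t)=\sum_{i<j}\mathbb E\big[\phi(E_t^{ij}-E_{ij}J)-\phi(E_t^{ij}+E_{ij}J)\big].
$$
In the Taylor expansion, the even terms cancel and the linear term has mean zero. The sum is therefore at most $CB\sum S_{ij}\mathbb Ep_{ij}(E_t)\le CB$ in modulus. Thus $\mathbb E\phi(E)-\mathbb E\phi(-E)\to0$.

Since $\|E\|\to1$, the measures $\mathbb E\mu_{E,x}$ converge along a subsequence to a probability measure on $[-1,1]$. The last estimate shows that it is symmetric. The variance bound gives convergence in probability. ∎

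### A.3 Proof of Lemma 2

Write $\lambda_k^\downarrow$ for eigenvalues in decreasing order. By (F1), we may pass to a subsequence along which $\lambda_1^\downarrow(E),\dots,\lambda_q^\downarrow(E)$ converge to constants. The limits in Lemma 1 are symmetric, so we may replace $E$ by $-E$ and assume $\lambda_1^\downarrow\to1$. Let $r$ be the number of limits equal to $1$. Then $1\le r<q$.

Choose $\gamma\in(0,1/10)$ such that the limit of $\lambda^\downarrow_{r+1}$ is below $1-5\gamma$. Let $\mathcal G$ be the set of symmetric matrices with $r$ eigenvalues in $[1-\gamma/2,1+\gamma/2]$ and all others in $[-2,1-4\gamma]$. Then $\mathbb P(E\in\mathcal G)\to1$. For $X\in\mathcal G$, let $\Pi$ be the projection onto the top $r$ eigenvectors.

**Step 1: $\max_i\Pi_{ii}$ does not tend to zero in probability.** Suppose that it does. We evaluate one expectation in two ways.

Let $\oint$ denote $(2\pi\mathrm i)^{-1}\int dz$ over the circle $|z-1|=\gamma$, and let a dot denote $d/dz$. For $X\in\mathcal G$, split $G=(z-X)^{-1}$ into $G^{\rm in}=\Pi G$ and $G^{\rm out}=(I-\Pi)G$. On the circle, these matrices and their $z$-derivatives have bounded norm. With $p_{ij}=\Pi_{ii}+\Pi_{jj}$,
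$$
|G^{\rm in}_{kl}|+|\dot G^{\rm in}_{kl}|\le Cp_{ij}\qquad(k,l\in\{i,j\}). \tag{3}
$$
On the closed disc, $G^{\rm out}$ is holomorphic and $\operatorname{Re}G^{\rm out}_{ii}\ge\frac{3\gamma}{16}(1-\Pi_{ii})$.

Put $\mathcal G_a=\{X\in\mathcal G:\max_i\Pi_{ii}\le a\}$. For a small constant $a>0$, every $X\in\mathcal G_a$ satisfies $\operatorname{Re}G_{ii}^{\rm out}\ge\gamma/16$ on the disc and $\operatorname{Re}G_{ii}\ge\gamma/16$ on the circle. On $\mathcal G_a$ define
$$
F_{ij}=\oint\frac{\dot G_{ii}}{G_{ii}}\,G_{ij}\qquad(i\ne j).
$$

*An exact identity.* At $X=E\in\mathcal G_a$ we have $\sum_{j\ne i}E_{ij}G_{ij}=zG_{ii}-1$, and $G_{ii}$ has winding number zero. Hence
$$
\sum_{i\ne j}E_{ij}F_{ij}=\sum_i\oint\Big(z\dot G_{ii}-\frac{\dot G_{ii}}{G_{ii}}\Big)=-\sum_i\oint G_{ii}=-r. \tag{4}
$$

*Derivative bounds.* Each of $F_{ij}$, $\partial F_{ij}$, $\partial^2F_{ij}$ and $\partial p_{ij}$ is the contour integral of a fixed polynomial in $1/G_{ii}$, $G_{kl}$ and $\dot G_{kl}$, with $k,l\in\{i,j\}$. Replacing $G$ by $G^{\rm out}$ makes the integrand holomorphic in the disc. By (3), this changes it by $O(p_{ij})$. Therefore
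$$
|F_{ij}|+|\partial F_{ij}|+|\partial^2F_{ij}|+|\partial p_{ij}|\le Cp_{ij}\quad\text{on }\mathcal G_a. \tag{5}
$$

*A cancellation.* We have $\partial G_{ij}=G_{ii}G_{jj}+G_{ij}^2$ and $\partial G_{ii}=2G_{ii}G_{ij}$. The latter gives $\partial(\dot G_{ii}/G_{ii})=2\dot G_{ij}$. Since $\oint\dot G_{ij}G_{ij}=0$,
$$
\partial F_{ij}=\oint\dot G_{ii}G_{jj}+\oint\frac{\dot G_{ii}}{G_{ii}}G_{ij}^2 .
$$
The first term is antisymmetric in $(i,j)$, so it vanishes when summed against $S_{ij}$. From the second term subtract its $G^{\rm out}$ version, which is zero. This bounds it by
$$
Cp_{ij}\int\big(|G^{\rm in}_{ij}|+|G^{\rm out}_{ij}|\big)\,|dz|.
$$
By Cauchy–Schwarz, $\sum_jS_{ij}(|G^{\rm in}_{ij}|+|G^{\rm out}_{ij}|)\le C(\sum_jS_{ij}^2)^{1/2}\le CB$. As $\sum_i\Pi_{ii}=r$, we obtain
$$
\Big|\sum_{i\ne j}S_{ij}\,\partial F_{ij}\Big|\le CB\quad\text{on }\mathcal G_a. \tag{6}
$$

*Integration by parts.* Let $b(X)$ be the spectral-norm distance from $X$ to the symmetric matrices outside $\mathcal G_a$. The map $\Pi=\oint G$ is Lipschitz on $\mathcal G$. Our supposition and Weyl's inequality therefore give a constant $c>0$ with $\mathbb P(b(E)\ge3c)\to1$. Let $\chi(X)$ be $0$ for $b\le c$, be $1$ for $b\ge2c$, and be linear in $b$ between. Extend $\chi F_{ij}$ and $\chi\,\partial F_{ij}$ by zero, and assume $2B<c$.

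Condition on $E^{ij}$ and consider the segment $\{E^{ij}+tJ:|t|\le B\}$. Unless $\chi$ vanishes identically on it, the segment lies in $\mathcal G_a$, and by (5) $p_{ij}$ varies along it by a bounded factor. There are then two cases.

- If $\chi\equiv1$ on the segment, expand $F_{ij}$ to first order at $E^{ij}$. Use $\mathbb EE_{ij}=0$, $\mathbb E|E_{ij}|^3\le BS_{ij}$ and (5).
- Otherwise $0<b(E)<3c$, and $\chi F_{ij}$ is $Cp_{ij}$-Lipschitz on the segment.

Together these give
$$
\big|\mathbb E[E_{ij}\chi F_{ij}]-S_{ij}\mathbb E[\chi\,\partial F_{ij}]\big|\le CS_{ij}\,\mathbb E\big[p_{ij}1_{\mathcal G_a}\big(B+1\{b<3c\}\big)\big],
$$
with all functions evaluated at $E$. Since $\sum S_{ij}p_{ij}\le4r$, the right sides sum to $o(1)$. By (4) and (6), $r\,\mathbb E\chi=o(1)$. This contradicts $\mathbb E\chi\to1$.

**Step 2: the node can be chosen deterministically.** Put $w_i=\mathbb E[\Pi_{ii}1_{\mathcal G}]$, so that $\sum_iw_i\le r$. Suppose that $\max_iw_i\to0$.

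Fix $\kappa>0$, and partition the indices greedily into at most $r/\kappa+1$ sets $T$ with $\sum_{i\in T}w_i\le2\kappa$. On $\mathcal G$,
$$
\lambda_r^\downarrow(E)+\gamma\Pi_{ii}\le\lambda_1^\downarrow(E+\gamma e_ie_i')\le\lambda_1^\downarrow(E)+2\gamma\Pi_{ii}. \tag{7}
$$
For the lower bound, use the test vector $\Pi e_i$. For the upper bound, note that an eigenvalue $z>\lambda_1^\downarrow(E)$ of $E+\gamma e_ie_i'$ satisfies
$$
1=\gamma G_{ii}(z)\le\frac{\gamma\Pi_{ii}}{z-\lambda_1^\downarrow(E)}+\frac27 .
$$

The function $\Phi_T=\max_{i\in T}\lambda_1^\downarrow(E+\gamma e_ie_i')$ is convex and $1$-Lipschitz. By Markov's inequality and (7), $\Phi_T\le1+8\gamma\kappa+o(1)$ with probability at least $1/2-o(1)$. By (F1), $\Phi_T\le1+8\gamma\kappa+o_P(1)$. There are boundedly many sets $T$, so (7) gives $\max_i\Pi_{ii}\le8\kappa+o_P(1)$. As $\kappa$ is arbitrary, this contradicts Step 1.

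Hence, along a subsequence, some deterministic $i$ has $w_i\ge c>0$. Apply Lemma 1 to $e_i$. The top $r$ eigenvalues tend to $1$, so the limit measure has mass at least $c$ at $1$. ∎

### A.4 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* For positive semidefinite $X$ with eigenvalues $x_j$, put $\Psi(X)=\prod_j\max(1,x_j/t^2)$. By Cauchy interlacing, $\Psi(X)\ge\det(Z'XZ/t^2)$ for every $Z$ with orthonormal columns. Empty determinants equal $1$.

First let $Z$ consist of the eigenvectors of $H$ with eigenvalues outside $[-t,t]$, and let $\Lambda$ be the diagonal matrix of those eigenvalues. With $a=Z'e_i$ we have $Z'UZ=\Lambda(I-aa')\Lambda$. Hence
$$
\Psi(U)\ge\Psi(H^2)(1-\|a\|^2)=\Psi(H^2)\,\mu_{H,e_i}([-t,t]).
$$

Next let $Z$ consist of the eigenvectors of $U$ with eigenvalues $u_1,\dots,u_k>t^2$, together with $v$. With $b=He_i$ we have $H^2=U+bb'$, so
$$
Z'H^2Z=\operatorname{diag}(u_1,\dots,u_k,v'Uv)+(Z'b)(Z'b)'.
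$$
Its determinant is at least $u_1\cdots u_k\,(v'Uv+(b'v)^2)=u_1\cdots u_k\|Hv\|^2$. Hence $\Psi(H^2)\ge\Psi(U)\|Hv\|^2/t^2$. Combining the two inequalities proves the lemma. ∎

*Proof of Lemma 4.* Write $e=e_i$, $w=Ee$ and $E_0=E-ew'-we'$. Then $w$ is independent of $E_0$, $w\perp e$ and $E_0e=0$. Let $\mu$ be the limit of $\mu_{E,e}$. The Schur complement formula reads
$$
e'(z-E)^{-1}e=\big(z-w'(z-E_0)^{-1}w\big)^{-1}.
$$
So $\mu_{E_0,w}$ converges in probability to the deterministic finite measure $\nu$ defined by
$$
\int\frac{d\mu(x)}{z-x}=\Big(z-\int\frac{d\nu(x)}{z-x}\Big)^{-1}.
$$
The measure $\nu$ is symmetric because $\mu$ is. For any matrix $Q$ determined by $E_0$,
$$
\mathbb E\big[\|Qw\|^2\mid E_0\big]\le B^2\|Q\|_F^2. \tag{8}
$$

Fix $\rho'>\rho$. With probability tending to one, $E_0$ has fewer than $q$ eigenvalues outside $[-\rho',\rho']$. Applying (8) to their spectral projection shows that $\nu$ is supported on $[-\rho,\rho]$. The atom of $\mu$ at $1$ then forces $\int(1-x)^{-1}d\nu=1$. By symmetry,
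$$
\int f\,d\nu=1,\qquad\text{where } f(x)=\frac1{1-\min(x^2,\rho^2)} .
$$
Put $v=f(E_0)w$, which is orthogonal to $e$. Then $\|v\|^2\to\int f^2d\nu>0$, and
$$
\|Ev\|^2=\|E_0v\|^2+(w'v)^2\to\int x^2f^2d\nu+1=\int f^2d\nu. \tag{9}
$$

Suppose first that $\|M\|\le T$ for a constant $T$. Let $H=M+E$ and $U=H(I-ee')H$. By (8), $M\varphi(E_0)w=o_P(1)$ for every continuous $\varphi$. If $\varphi$ is even and $y=\varphi(E_0)w$, then $w'E_0y\to\int x\varphi\,d\nu=0$. Therefore
$$
(I-ee')Hy=E_0y+o_P(1),\qquad Uy=E_0^2y+(w'E_0y)e+o_P(1)=E_0^2y+o_P(1).
$$
By induction and polynomial approximation, $\zeta(U)v=\zeta(E_0^2)v+o_P(1)$ for every continuous $\zeta$.

Take $\zeta=0$ on $[0,\rho^2]$ and $\zeta=1$ on $[t^2,\infty)$. Then $\zeta(U)v=o_P(1)$, so $v$ is within $o_P(1)$ of the spectral subspace of $U$ for $[0,t^2]$. By (9), its normalized projection $\tilde v$ onto that subspace satisfies $\|H\tilde v\|\to1$. Lemma 3 gives the claim.

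For general $M$, let $M_T$ be $M$ with its eigenvalues clipped to $[-T,T]$. At $z=4\mathrm i$, the resolvents of $M$ and $M_T$ have norm at most $1/4$ and differ by at most $2/T$. When $\|E\|\le2$, the Neumann series shows that the resolvents of $M+E$ and $M_T+E$ differ by at most $8/T$. Apply (F2) with $1_{[-t,t]}\le\varphi\le1_{[-t',t']}$, where $t<t'<1$. Let $T\to\infty$, and then let $t'\downarrow t$. ∎

### A.5 Proofs of Theorems 1 and 2

The first two inequalities in (1) are deterministic. The first holds because $s_{K+1}(\hat X)=|\hat\lambda_{K+1}|$ and $\Pi_V\hat X$ has rank at most $K$. The second holds because
$$
(I-\Pi_V)\hat X=(I-\Pi_V)N[\hat\eta_1,\dots,\hat\eta_{K+1}].
$$

Suppose that one of the theorems is false. Then there is a sequence of models, with $C_0\to\infty$, in which $\mathcal A(C_0,\epsilon)$ holds and the conclusion fails with probability greater than $\epsilon$.

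**Reduction to a noise sequence.** We claim that, after a deterministic rescaling,
$$
M=R\bar MR,\qquad N=R(E+\Delta)R,\qquad \|R-I\|+\|\Delta\|=o_P(1), \tag{10}
$$
where $\bar M$ is deterministic of rank at most $K$ and $E$ is a noise sequence.

In Setting G, take $R=I$, and let $E$ and $\Delta$ be the off-diagonal and diagonal parts of $N$.

In Setting L, the condition $d_{\max}\ge C_0\log n$ forces $n\to\infty$. Put $\bar d_i=\mathbb Ed_i$. By Bernstein's inequality, with probability at least $1-2/n$,
$$
\max_i|d_i-\bar d_i|\le2\sqrt{\bar d_{\max}\log n}+2\log n .
$$
Since $\mathbb P(\mathcal A)>\epsilon$, it follows that $\bar d_{\max}/\log n\to\infty$. The left side is then $o_P(\bar d_{\max})$.

Put $\bar\tau=\delta(\bar d_{\max}+\bar d_{\min})/2$ and $W=\operatorname{diag}(\bar d_i+\bar\tau)^{-1/2}$. As $\bar\tau\ge\delta\bar d_{\max}/2$, the matrix $R=D_\tau^{-1/2}W^{-1}$ is $I+o_P(1)$. Take
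$$
\bar M=W\Omega W,\qquad E=W(A-\mathbb EA)W,\qquad \Delta=-W\operatorname{diag}(\Omega)W,\qquad B=1/\bar\tau .
$$

In both settings $\|\Delta\|\le B$. The inequality $\|N\|\ge|\hat\lambda_{K+1}|$ shows that $\|E\|\ge cC_0B$ with probability at least $\epsilon-o(1)$. By (F1), $\mathbb E\|E\|/B\to\infty$. Dividing by $\mathbb E\|E\|$ gives (10). In particular $N=E+o_P(1)$ and $\|N\|\to1$.

**Theorem 1.** We have $s_{2K+1}(E)\le s_{K+1}(\bar M+E)\le\|E\|$. By (F1) and (F2), we may assume that $s_{K+1}(\bar M+E)$ and $|\hat\lambda_{K+1}|$ converge in probability to the same constant $\rho\in[0,1]$. We claim that, along a subsequence,
$$
1-\hat h\le\rho^2+o_P(1).
$$
This is trivial if $\rho=1$. Otherwise apply Lemmas 2 and 4 with $q=2K+1$, and use (F2) to pass from $\bar M+E$ to $H$. For $\rho<t<t'<1$, with probability tending to one,
$$
1-\hat h\le\sum_{k>K}\hat\eta_k(i)^2\le\mu_{H,e_i}([-t,t])\le t'^2+o_P(1).
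$$
This proves the claim.

Consequently $\hat\omega\ge1-o_P(1)$ on $\{\hat h\le1-\epsilon\}$. Since $\|N\|\to1$, the probability that $\mathcal A$ holds and (1) fails tends to zero.

**Theorem 2.** By the bound on $\hat\omega$ and the continuity of $\psi$, it suffices to show that, for $k\le K$,
$$
\operatorname{dist}(\hat\eta_k,V)\le\psi(1/|\hat\lambda_k|)+o_P(1).
$$
Since $\psi(1)=1$, we may fix an arbitrarily small $a>0$ and work on the event $|\hat\lambda_k|\ge1+a$. Write $\lambda=\hat\lambda_k$ and $\varrho=1/|\lambda|$.

The eigenvalue equation gives $(\lambda-N)\hat\eta_k\in V$. So $\hat\eta_k$ is proportional to $(I-N/\lambda)^{-1}Rx$ for a unit vector $x$ in the column space of $\bar M$. Since $Rx\in V$, (10) gives
$$
\|\Pi_V\hat\eta_k\|^2\ge\frac{\big(\int(1-t/\lambda)^{-1}d\mu_{E,x}(t)\big)^2}{\int(1-t/\lambda)^{-2}d\mu_{E,x}(t)}-o_P(1).
$$
By Lemma 1, the odd parts of the integrands contribute $o_P(1)$. This holds uniformly in $x$, by polarization over an orthonormal basis of at most $K$ deterministic vectors. It holds uniformly in $|\lambda|\ge1+a$ by equicontinuity on $|t|\le1+a/2$.

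The even parts are $u$ and $2u^2-u$, where $u(t)=(1-\varrho^2t^2)^{-1}$. On the spectrum of $E$ we have $1\le u\le u_*+o_P(1)$, with $u_*=(1-\varrho^2)^{-1}$. For $u\in[1,u_*]$,
$$
2u^2-u\le(1+2u_*)u-2u_*,
$$
with equality at both endpoints. Up to $o_P(1)$, the quotient above is therefore at least the minimum of
$$
Q(m)=\frac{m^2}{(1+2u_*)m-2u_*},\qquad 1\le m\le u_*. \tag{11}
$$
The minimum is attained at $m=\min\{u_*,\,4u_*/(1+2u_*)\}$. It equals $1/(1+\varrho^2)$ if $\varrho^2\le1/3$, and $8(1-\varrho^2)/(3-\varrho^2)^2$ otherwise. In both cases it is $1-\psi(\varrho)^2$.

Thus the probability that $\mathcal A$ holds and (2) fails also tends to zero. This contradicts the choice of the sequence and proves both theorems. ∎

### A.6 Proof of Theorem 3

**The model.** Take $n_0$ ordinary nodes with $\theta_i=1$ and $n_1\sim cn_0^{0.4}$ hubs with $\theta_i=n_0^{0.3}$. Both numbers are even, and each community receives half of each type. Let
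$$
P=n_0^{-0.65}\begin{pmatrix}1+\beta&1-\beta\\1-\beta&1+\beta\end{pmatrix},\qquad\beta=b\,n_0^{-0.025},
$$
with constants $b,c>0$ to be chosen. All edge probabilities tend to zero. Expected degrees are asymptotic to $\bar d=n_0^{0.65}$ for hubs and to $n_0^{0.35}$ for ordinary nodes.

Use the decomposition of A.5. The diagonal of $W^2$ takes two values. They are asymptotic to $c_1/\bar d$ on hubs and $c_2/\bar d$ on ordinary nodes, where $c_1=(1+\delta/2)^{-1}$ and $c_2=2/\delta$. Multiply $H,\bar M,E,\Delta$ by $(\bar d/(c_1c_2))^{1/2}$.

**The signal.** Let $x_1$ and $y_1$ be the constant unit vectors on hubs and on ordinary nodes. Let $x_2,y_2$ be the same vectors multiplied by the community signs. Then
$$
\bar M=m_1(\xi_1\xi_1'+\beta\xi_2\xi_2'),\qquad \xi_j=\sqrt{w_n}\,x_j+\sqrt{1-w_n}\,y_j,
$$
where
$$
w_n\to w=\frac{cc_1}{cc_1+c_2},\qquad m_1\sim\frac{cc_1+c_2}{\sqrt{c_1c_2}}\,n_0^{0.025}.
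$$
By choosing $c$ and then $b$, we can prescribe any $w\in(0,1)$ and any positive limit $\vartheta$ of $m_1\beta$.

**The noise.** Before weighting, the hub–hub and ordinary–ordinary blocks of $A-\mathbb EA$ have row variance sums $O(n_0^{0.35})$. By the matrix Bernstein inequality (Tropp, 2012), their norms are $O_P((n_0^{0.35}\log n_0)^{1/2})$. They therefore contribute $o_P(1)$ to $E$.

The remaining $n_1\times n_0$ block $\Xi$ of $E$ has independent centered entries of size $O(\bar d^{-1/2})$ and variance $(1+o(1))/n_0$. Hence $\mathbb E\,\Xi\Xi'=I+o(1)$, and
$$
\mathbb E\|\Xi\Xi'-\mathbb E\,\Xi\Xi'\|_F^2=O\Big(\frac{n_1^2}{n_0}+\frac{n_1}{\bar d}\Big)\to0,\qquad \mathbb E\|\Xi y_j\|^2=O\Big(\frac{n_1}{n_0}\Big)\to0 .
$$
Project the rows of $\Xi$ orthogonally to $y_1,y_2$ and take the polar factor. This gives a matrix $O=\Xi+o_P(1)$ with $OO'=I$ and $Oy_j=0$. Thus
$$
E=E_1+o_P(1),\qquad E_1=\begin{pmatrix}0&O\\O'&0\end{pmatrix}.
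$$

**The spectrum.** The matrix $\bar M+E_1$ preserves the two orthogonal spaces $\mathcal S_j=\operatorname{span}(x_j,O'x_j,y_j)$. On their orthogonal complement its eigenvalues are $0$ and $\pm1$, and all three occur.

On $\mathcal S_j$ it is a positive rank-one perturbation of $E_1$, and
$$
\mu_{E_1,\xi_j}=(1-w_n)\delta_0+\tfrac{w_n}2(\delta_{-1}+\delta_1).
$$
So it has one eigenvalue above $1$ on $\mathcal S_j$, and two in $[-1,1]$. For $j=1$, the top eigenvalue diverges. For $j=2$, it tends to the root $\lambda>1$ of
$$
\vartheta\Big(\frac{1-w}\lambda+\frac{w\lambda}{\lambda^2-1}\Big)=1 .
$$
Choose $\vartheta$ so that $\lambda=1/\rho$.

The corresponding eigenvector is orthogonal to $\xi_1$ and asymptotically proportional to $(\lambda-E_1)^{-1}\xi_2$. The function $u$ of A.5, with $\varrho=\rho$, takes only the values $1$ and $u_*$ on the spectrum of $E_1$. The squared correlation of this eigenvector with $\xi_2$ therefore tends to $Q(1+w(u_*-1))$.

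Now apply (F2), with a bump function around $1/\rho$. For $H$ we obtain $|\hat\lambda_1|\to\infty$, $|\hat\lambda_2|\to1/\rho$, $|\hat\lambda_3|\to1$, and
$$
\operatorname{dist}(\hat\eta_2,V)^2\to1-Q\big(1+w(u_*-1)\big).
$$
Before rescaling, $d_{\max}|\hat\lambda_3|$ is of order $\bar d^{1/2}$ and so diverges.

**The leverage.** The entries of $x_j$ and $y_j$ tend to zero uniformly, and $\|O'x_2\|_\infty\le C(n_1/\bar d)^{1/2}+o_P(1)\to0$. This controls $\hat\eta_2$. Also $\operatorname{dist}(\hat\eta_1,V)\le\|N\|/|\hat\lambda_1|\to0$, and $V=R\operatorname{span}(\xi_1,\xi_2)$. Hence $\hat h\to0$.

Finally, $Q(1)=1$ and $\min Q=1-\psi(\rho)^2$. As $w$ ranges over $(0,1)$, we obtain every $s\in(0,\psi(\rho))$. The two endpoints follow by a diagonal choice of sequences. ∎

### A.7 Proof of Theorem 4

Since $\|Y\|=1$, inequality (2) gives
$$
\|(I-\Pi_V)Y\|_F\le\|(I-\hat\Pi)Y\|_F+\|(I-\Pi_V)\hat\Pi\|_F\le\sqrt{\mathrm{err}} .
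$$
Let $v_1,\dots,v_K$ be the orthonormal basis of $V$ supported on the true communities $C_1,\dots,C_K$. Let $a_{kl}$ and $b_{kl}$ be the squared norms of $y_k$ and $v_l$ on $\hat C_k\cap C_l$. Then $\sum_la_{kl}=1$ and $\sum_kb_{kl}=1$.

For each $l$, choose $k(l)$ maximizing $a_{kl}$. By Cauchy–Schwarz,
$$
K-\mathrm{err}\le\sum_{k,l}(y_k'v_l)^2\le\sum_{k,l}a_{kl}b_{kl}\le\sum_la_{k(l),l}.
$$
The last sum is at most the number of distinct values of $k(l)$. As $\mathrm{err}<1$, the map $l\mapsto k(l)$ is a permutation. With $\pi$ its inverse, the weighted error equals $K-\sum_la_{k(l),l}\le\mathrm{err}$. ∎

## References

- Alt, J., Ducatez, R. and Knowles, A. (2021). Extremal eigenvalues of critical Erdős–Rényi graphs. *Ann. Probab.* 49.
- Alt, J., Erdős, L. and Krüger, T. (2020). The Dyson equation with linear self-energy: spectral bands, edges and cusps. *Doc. Math.* 25.
- Bandeira, A. S., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.
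- Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.
- Gokavarapu, C., Gosala, S. B., Muthu, R., Pasalapudi, V. and Kapakayala, T. (2026). Finite-sample certification and operating envelopes for spectral clustering and graph centrality. arXiv:2602.10566.
- Jin, J., Ke, Z. T. and Luo, S. (2018). Improvements on SCORE, especially for weak signals. arXiv:1811.05927.
- Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.
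- Khorunzhy, A., Khoruzhenko, B. and Pastur, L. (1996). Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37.
- Knowles, A. and Yin, J. (2013). The isotropic semicircle law and deformation of Wigner matrices. *Comm. Pure Appl. Math.* 66.
- Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.
- Latała, R., van Handel, R. and Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214.
- Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.
- Liu, F., Wang, K. and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.
- Meilă, M. (2006). The uniqueness of a good optimum for K-means. *Proc. ICML.*
- Nadakuditi, R. R. (2014). OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. *IEEE Trans. Inform. Theory* 60.
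- Qin, T. and Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. arXiv:1309.4111.
- Qing, H. and Wang, J. (2020). An improved spectral clustering method for community detection under the degree-corrected stochastic blockmodel. arXiv:2011.06374.
- Shou, L. and van Handel, R. (2023). A localization-delocalization transition for nonhomogeneous random matrices. arXiv:2307.16011.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
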